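# A Square-Root Law for Cruising on Lane-Free Closed Roads of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vehicles with bicycle kinematics and a common Euclidean safety distance $L$ on a smooth lane-free closed road of constant width. Traffic is said to cruise if it stays safe, its headings align with the road, and its speeds stay bounded away from zero. On a circular road, every safe state can be made to cruise. We prove that this fails on every non-circular road when $L$ is small, and we find the exact order of the loss. The largest number of cruising vehicles falls short of the hexagonal packing count by a fraction between $c\sqrt{mL}$ and $2\sqrt{mL}$, where $m$ is the mean absolute deviation of the curvature and $c>0$ is universal. An explicit decentralized, time-varying, high-gain controller is safe from every safe state, and achieves cruising whenever the initial distances have a relative margin of order $\sqrt L$. On a non-circular road, no controller works with a margin of smaller order. Such a road also has permanently gridlocked states with only $O(1/L)$ vehicles, and this order is optimal.

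## 1. Introduction

In lane-free traffic, automated vehicles may use the whole road surface, with the aim of increasing capacity [13]. Decentralized cruise controllers with global guarantees were designed for straight roads in [6], [7] and for circular ring-roads by Theodosis, Karafyllis and Papageorgiou [14]; see [9] for a survey and [12] for roundabouts. From every safe state, however dense, these controllers avoid collisions, align the vehicles with the road and regulate their speeds.

Less is known for other geometries. The controllers in [8] guarantee safety on curved roads of variable width, but give no positive lower bound on speed, and a simulation there shows two vehicles halting at a bottleneck. Capacity has been estimated from headways and from the number of vehicles that fit side by side [10]. For closed roads of constant width, [14] proposes a reduction to the ring-road by a change of coordinates. However, a change of coordinates distorts distances by a factor that does not improve as the vehicles become smaller. It therefore leaves open whether the guarantees of the ring-road survive for the physical distance, and how much capacity a general closed road really has.

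We answer these questions for a smooth closed road of constant width and a sufficiently small, common Euclidean safety distance $L$. The negative results hold for all inputs, including centralized and arbitrarily large ones.

- **Capacity (Theorem 1).** A circular road lets vehicles cruise at the density of the hexagonal packing. Every other road loses a fraction of order $\sqrt{mL}$, with universal constants on both sides.
- **Control (Theorem 2).** A decentralized controller is globally safe and achieves cruising from all states with relative margin $O(\sqrt L)$. On every non-circular road this order is optimal.
- **Gridlock (Theorem 3).** Although it has no bottleneck, every non-circular road has safe states of vanishing density from which traffic can never advance by even $L$.

The main new argument is the upper bound on capacity. Aligned vehicles that overlap laterally cannot pass each other, so each curve parallel to the road carries a conserved amount of free length. Near hexagonal density this free length is small, and nearby parallel curves are locked together. They then cannot slide against each other as varying curvature requires.

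Several tools come from earlier work. Lemma 1 is a quantitative form of a classical argument for the optimality of the hexagonal packing, see [4]. The constraints that a close-packed lattice imposes on velocities are discussed in [11]. Certifying jamming by contact forces is standard [2]. Sparse locally jammed packings were constructed in [1], [5], and [3], [5] identify the order $1/L$ for single-disc moves in a box. Our controller uses the potentials of [14] and, as in [8], Lyapunov-like functions that are allowed to grow.

Section 2 describes the model. Section 3 contains the controller and the main results, which are compared with the ring-road case in Section 4. The proofs are in Section 5, and Section 6 concludes.

**Notation.**

∗ $|\cdot|$ is the Euclidean norm, and a dot between vectors is the inner product.

∗ $c,C$ are positive universal constants, which may change from line to line in the proofs.

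∗ The symbols $O(\cdot)$, $o(\cdot)$ and the phrase "for small $L$" refer to $L\to0^+$. They may depend on the road and on the parameters $\Theta,v_{\max},\omega^*,\bar v$ introduced below. They are uniform in time, in the number of vehicles and in their positions.

## 2. Model and Problem Formulation

Let $\Gamma$ be a simple closed $C^4$ curve of length $\ell$, parametrized counterclockwise by arc length $x\in\mathbb R$. Its unit tangent is $T=(\cos\theta,\sin\theta)$, its outward normal is $\nu=(\sin\theta,-\cos\theta)$, and its curvature is $\kappa=\theta'$. The road consists of the points

$$X(x,y)=\Gamma(x)+y\,\nu(x),\qquad |y|<a .$$

We assume that, for $|y|\le a$, we have $1+\kappa(x)y>0$ and $X$ is injective modulo $\ell$. Convexity is not assumed. Define

$$R:=\frac{\ell}{2\pi},\qquad m:=\frac1\ell\int_0^\ell\Big|\kappa(x)-\frac1R\Big|\,dx,\qquad A_y(x):=x+y\,\theta(x). \tag{2.1}$$

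The function $A_y$ is arc length along the parallel curve with offset $y$, whose length is $2\pi(R+y)$. In particular, $R>a$ and the road has area $2a\ell$. The road is a circular ring-road if and only if $m=0$.

In these coordinates, the bicycle kinematic model is

$$\dot x_i=\frac{v_i\cos s_i}{1+\kappa(x_i)y_i},\qquad \dot y_i=-v_i\sin s_i,\qquad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\kappa(x_i)\dot x_i,\qquad \dot v_i=F_i \tag{2.2}$$

for $i=1,\dots,n$. Here $p_i=X(x_i,y_i)$ is the reference point of vehicle $i$, $s_i$ is its heading relative to $T(x_i)$, $v_i$ is its speed and $\sigma_i>0$ is its length. The inputs are the acceleration $F_i$ and the steering angle $\delta_i$. We require only that $F_i$ and $\tan\delta_i$ be measurable and locally bounded.

Fix $v_{\max}>0$ and $\Theta\in(0,\pi/2)$, and put $d_{i,j}=|p_i-p_j|$. The state $w=(x_i,y_i,s_i,v_i)_{i=1}^n$ is *safe* if it belongs to

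$$\Omega:=\{w:\ |y_i|<a,\ |s_i|<\Theta,\ 0<v_i<v_{\max},\ d_{i,j}>L\ \text{ for all } i \text{ and } j\ne i\}. \tag{2.3}$$

For $m=0$, this is the model of [14] with unit weights in the distance and equal safety distances.

**Problem Statement:** Determine how many vehicles, and which initial states, admit a solution of (2.2) with the following properties, and achieve them by decentralized feedback.

(P1) Safety: $w(t)\in\Omega$ for all $t\ge0$.

(P2) Alignment and progress: $\lim_{t\to\infty}s_i(t)=0$ and $\liminf_{t\to\infty}v_i(t)>0$ for all $i$.

Such a solution is called *cruising*. Property (P2) prescribes no speed set-point, so it is weaker than the asymptotic requirement in [14]. By Theorem 1 of [14], when $m=0$ a cruising solution starts from every $w_0\in\Omega$, for all $n$ and $L$.

## 3. Main Results

### 3.1 Preliminaries

The *capacity* $N(L)$ is the largest $n$ for which a cruising solution exists. We compare it with

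$$N_{\rm hex}(L):=\frac{2}{\sqrt3}\cdot\frac{2a\ell}{L^2},$$

the area of the road times the density of the hexagonal lattice with spacing $L$. The states with relative *margin* $\varepsilon>0$ form the set

$$\Omega_\varepsilon:=\{w\in\Omega:\ d_{i,j}\ge(1+\varepsilon)L,\ |y_i|\le a-\varepsilon L\ \text{ for all } i\text{ and } j\neq i\}.$$

### 3.2 Banded Cruise Controller (BCC)

Let $\omega^*\in(0,v_{\max}/(R+a))$ be the set-point, and choose $\bar v>0$ such that

$$\bar v<\omega^*(R-a)\tan(\Theta/2),\qquad \bar v^2+(\omega^*)^2(R+a)^2<v_{\max}^2. \tag{3.1}$$

Set $\beta=\bar v/L$ and $\mu=v_{\max}\sqrt R\,L^{-3/2}$. Partition $[-a,a)$ into half-open intervals, called *bands*, of equal width $h\in[\sqrt{RL},2\sqrt{RL}]$. Vehicle $i$ stores $y_i(0)$ and the center $z_i$ of the band containing it. Its reference speed $v_i^*>0$ and reference heading $s_i^*\in(-\pi/2,\pi/2)$ are defined by

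$$v_i^*\cos s_i^*=\omega^*(R+z_i)\frac{1+\kappa(x_i)y_i}{1+\kappa(x_i)z_i},\qquad v_i^*\sin s_i^*=\frac{2\bar v}{h}\,(y_i(0)-z_i)\,e^{-\beta t}. \tag{3.2}$$

The first equation treats each band as a separate ring-road, with phase

$$\varphi_i:=\frac{A_{z_i}(x_i)}{R+z_i},$$

which increases by $2\pi$ per lap. The second contracts each band slightly, opening a clearance across which adjacent bands can slide.

Given $\varepsilon>0$, let $V:(L,\infty)\to[0,\infty)$ and $U:(-a,a)\to[0,\infty)$ be $C^2$ potentials with $V(d)\to\infty$ as $d\to L$ and $U(y)\to\infty$ as $|y|\to a$, such that

$$V(d)=0\ \text{ for } d\ge(1+\varepsilon/2)L,\qquad U(y)=0\ \text{ for } |y|\le a-\varepsilon L/2 .$$

The BCC is

$$F_i=\dot v_i^*-\mu(v_i-v_i^*)-k_i(w)v_i,\qquad k_i(w):=|U'(y_i)|+\sum_{j\ne i}|V'(d_{i,j})|, \tag{3.3}$$

$$\tan\delta_i=\frac{\sigma_i}{v_i}\Big(\kappa(x_i)\dot x_i+\dot s_i^*-\mu(s_i-s_i^*)\Big). \tag{3.4}$$

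By (2.2), the derivatives in these formulas are explicit functions of $t$, the stored values and the vehicle's own state. The only other measurements needed are the distances to adjacent vehicles.

### 3.3 Statements of Main Results

**Theorem 1 (capacity):** *There is a universal constant $c_0>0$ with the following property. If $m>0$, then for small $L$*

$$c_0\sqrt{mL}\ \le\ 1-\frac{N(L)}{N_{\rm hex}(L)}\ \le\ 2\sqrt{mL}. \tag{3.5}$$

*If $m=0$, then $N(L)\ge N_{\rm hex}(L)$ for every $L$.*

**Theorem 2 (optimal margin):** *There is a constant $K>0$, independent of $n$ and $L$, such that the following hold for small $L$ and $\varepsilon=K\sqrt L$.*

*(a) For every $n$ and every $w_0\in\Omega$, the closed-loop system (2.2), (3.3), (3.4) with $w(0)=w_0$ has a unique solution, and it satisfies (P1).*

*(b) If $w_0\in\Omega_\varepsilon$, this solution is cruising. Moreover,*

$$|s_i(t)|+|\dot\varphi_i(t)-\omega^*|=O(e^{-\beta t}),$$

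*and $y_i(t)$ and $\varphi_i(t)-\omega^*t$ converge for every $i$.*

*(c) If $m>0$ and $\varepsilon'=\frac{c_0}{3}\sqrt{mL}$, then for some $n$ there is a state in $\Omega_{\varepsilon'}$ from which no inputs produce a cruising solution.*

**Theorem 3 (gridlock):** *Let $m>0$. There are constants $K_1,K_2>0$, independent of $L$, such that the following hold for small $L$.*

*(a) If $n\le K_1/L$, a cruising solution starts from every $w_0\in\Omega$.*

*(b) For some $n\le K_2/L$, there is a non-empty open set $G\subset\Omega$ such that, along every solution that starts in $G$ and stays in $\Omega$, the total distance traveled by all vehicles is less than $L$.*

**Remark:** (i) Together with [14], either Theorem 2(c) or Theorem 3(b) characterizes the ring-road. It is the only road of Section 2 on which (P1) and (P2) can be achieved from every safe state, for all $n$ and $L$.

(ii) The set $G$ that we construct is very thin. The obstruction in Theorem 1 is robust, since it depends only on the number of vehicles.

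(iii) The BCC uses a common starting time and a gain of order $L^{-3/2}$. As in [14], no input bound is prescribed in advance. All lap times tend to $2\pi/\omega^*$ in Theorem 2(b), but the accelerations need not tend to zero.

## 4. Differences with the Ring-Road Case

<u>D1.</u> *Symmetry:* On a ring-road, any arrangement can rotate rigidly, so every safe arrangement can cruise. On any other road, nearly hexagonal arrangements still fit, but Theorem 1 shows that at least $c_0\sqrt{mL}\,N_{\rm hex}$ of their $N_{\rm hex}$ vehicles must be removed. This number has order $L^{-3/2}$, which is much larger than the $O(1/L)$ vehicles next to the boundaries.

<u>D2.</u> *A new length scale:* Mapping a band of width $h$ onto a ring distorts distances by $O(h)$, while separating adjacent bands uses a fraction of order $L/h$ of the road. The two costs balance when $h$ has order $\sqrt L$. Theorem 1 shows that no other organization of cruising traffic gives a loss of smaller order.

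<u>D3.</u> *Progress:* On a ring-road no safe state is gridlocked. When the curvature varies, a closed chain of nearly touching vehicles, braced against the two boundaries, can block all forward motion.

Two features of the ring-road persist.

<u>S1.</u> *Global safety:* Property (P1) can still be achieved from every safe state by decentralized feedback.

<u>S2.</u> *The lane-free gain:* Lanes spaced at least $L$ apart hold at most $(\sqrt3/2+o(1))N_{\rm hex}$ vehicles. By (3.5), the lane-free gain by the factor $2/\sqrt3$ survives as $L\to0$ on every road considered here.

## 5. Proofs

The coordinates $(x,y)$ remain valid on a slightly wider road, and $y$ is the signed distance from $\Gamma$. Points at distance $O(L)$ have coordinates that differ by $O(L)$, modulo $\ell$. If $(x,y)$ and $(\tilde x,\tilde y)$ are within $O(L)$ of $(x_0,y_0)$, then

$$X(\tilde x,\tilde y)-X(x,y)=(1+\kappa(x_0)y_0)(\tilde x-x)T(x_0)+(\tilde y-y)\nu(x_0)+O(L^2). \tag{5.1}$$

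We also have the identity

$$\big(X(\tilde x,\tilde y)-X(x,y)\big)\cdot T(x)=\int_x^{\tilde x}(1+\kappa(\zeta)\tilde y)\,T(\zeta)\cdot T(x)\,d\zeta, \tag{5.2}$$

whose right-hand side has the sign of $\tilde x-x$ when $|\tilde x-x|$ is small. Finally, averaging over translations gives:

(H) A bounded planar set of area $\mathcal A$ contains at least $2\mathcal A/(\sqrt3d^2)$ points of some translate of the hexagonal lattice with spacing $d$.

The proof of Theorem 1 uses two lemmas of plane geometry.

**Lemma 1:** *Let $\mathcal P$ be a finite planar set with mutual distances at least $1$. Put $\tau=2/\sqrt3-1$, and define the defect of $q\in\mathcal P$ by*

$$b(q):=6-\sum_{\tilde q\in\mathcal P\setminus\{q\}}\max\Big(0,\,1-\frac{|q-\tilde q|-1}{\tau}\Big).$$

*Then $b(q)\ge0$, and the union of the discs of radius $1/\sqrt3$ centered at the points of $\mathcal P$ has area at least $\sum_q(\sqrt3/2+c\,b(q))$. If $b(q)$ is below a universal constant, then exactly six other points lie within distance $1.7$ of $q$, and they lie within $Cb(q)$ of the six vertices of a regular hexagon of radius $1$ centered at $q$.*

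**Proof of Lemma 1:** Call $\tilde q$ a neighbor of $q$ if $|q-\tilde q|=1+u$ with $0\le u<\tau$. The angle $\psi$ at $q$ between two neighbors satisfies

$$\cos\psi\le\frac{(1+u)^2+(1+\tilde u)^2-1}{2(1+u)(1+\tilde u)}\le\min\Big(\frac58,\ \frac12+u+\tilde u\Big).$$

The first bound follows by checking the corners of $[0,\tau]^2$, since the fraction is convex in each variable. For the second, write the fraction as $\frac12+\frac{(u-\tilde u)^2+u+\tilde u+u\tilde u}{2(1+u)(1+\tilde u)}$.

Hence $\psi>\pi/4$, and $q$ has $k\le7$ neighbors. The sine exceeds $3/4$ on $[\arccos(5/8),\pi/3]$, so

$$\psi\ge\frac\pi3-\frac43(u+\tilde u). \tag{5.3}$$

We have $b(q)=6-k+\sum u/\tau$. If $k=7$, summing (5.3) over consecutive neighbors gives $\sum u\ge\pi/8>2\tau$, so $b(q)>1$. Thus $b(q)\ge0$ always, and $b(q)<1$ forces $k=6$ and $\sum u=\tau b(q)$.

In that case, the six consecutive angles sum to $2\pi$ and satisfy (5.3), so each is within $Cb(q)$ of $\pi/3$. This gives the hexagon. A further point at distance $r\in[2/\sqrt3,1.7]$ from $q$ would have squared distance at most $1+r(r-\sqrt3)+Cb(q)$ from some neighbor. This is less than $1$ when $b(q)$ is small, which is impossible.

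Let $I(d)$ be the area of the intersection of two of the discs whose centers are at distance $d$. The function $I$ is convex, because $-I'(d)$ is the length of the common chord. It vanishes for $d\ge1+\tau$, and $3I(1)=\pi/3-\sqrt3/2$. Therefore $I(1+u)\le I(1)(1-u/\tau)$ for $0\le u\le\tau$. Subtracting the pairwise intersections, the union has area at least

$$\sum_q\Big(\frac\pi3-\frac{I(1)}2\,(6-b(q))\Big)=\sum_q\Big(\frac{\sqrt3}2+\frac{I(1)}2\,b(q)\Big).\qquad ◁$$

**Lemma 2:** *Let $\mathcal P$ be a locally finite planar set containing $0$. Suppose that exactly six other points have norm at most $1.6$, and that they lie within $\rho$ of the six vertices of a regular hexagon of radius $1$ centered at $0$. For $|y|<1/2$, the leader at level $y$ is the point $q=(q_1,q_2)\in\mathcal P$ with the least $q_1>0$ among those with $|q_2-y|<1/2$, when this point exists and is unique. Let $W(q)$ be the measure of the set of levels at which $q$ is the leader. If $\rho>0$ is below a universal constant, then:*

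*(i) $\sum_{q:\,W(q)>0} W(q)\sqrt{1-q_2^2}\ge\sqrt3/2-C\rho$;*

*(ii) one of the six points has $q_2\ge1/5$ and $W(q)\ge1/40$.*

**Proof of Lemma 2:** Consider first the exact hexagon. Up to reflection in the horizontal axis, its three rightmost vertices have arguments $\alpha_+$, $\alpha$ and $-\alpha_-$, where $0\le\alpha\le\pi/6$ and $\alpha_\pm=\pi/3\pm\alpha$. The first leads for $y>\sin\alpha_+-1/2$, the third leads for $y<1/2-\sin\alpha_-$, and the second leads in between. Their weights are, respectively,

$$1-\sin\alpha_+,\qquad \sin\alpha_++\sin\alpha_--1,\qquad 1-\sin\alpha_- .$$

Since $\cos\alpha=\cos\alpha_++\cos\alpha_-$, we obtain

$$\sum_q W(q)\,q_1=\sin(\alpha_++\alpha_-)=\sqrt3/2. \tag{5.4}$$

Moreover, some vertex has $q_2\ge\sin(\pi/12)>0.25$ and weight at least $1-\sin(5\pi/12)>0.03$. If no reflection was made, take the first vertex when $\alpha\le\pi/12$ and the second otherwise. If a reflection was made, take the third.

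Now consider $\mathcal P$. Discard the levels within $\rho$ of $q_2\pm1/2$, where $q$ is $0$ or an exact vertex. These levels have measure at most $C\rho$. At any other level, a vertex satisfies $|q_2-y|<1/2$ if and only if its perturbation does. Two of the seven exact points that satisfy this condition have ordinates differing by less than $1-2\rho$. Their abscissae therefore differ by more than $2\rho$, so the perturbation preserves their order. Any remaining point of $\mathcal P$ that satisfies the condition has $|q_1|>1.2$. Thus the leader is the perturbation of the exact leader.

The weights therefore change by at most $C\rho$. This proves (ii), and shows that the sum (5.4) over the six points changes by at most $C\rho$. If one of them has $W(q)>0$, then $W(q)\le1-|q_2|\le\sqrt{1-q_2^2}$, and so

$$W(q)\Big(q_1-\sqrt{1-q_2^2}\Big)\le\max(0,|q|^2-1)\le C\rho .$$

This proves (i). ◁

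**Proof of Theorem 1:** We begin with the left inequality in (3.5). Put

$$\eta=c_0\sqrt{mL},\qquad h=c_1L/\eta,$$

where the universal constants $c_1$ and then $c_0$ will be chosen below. The constants $C$ do not depend on them. Both $\eta$ and $h$ have order $\sqrt L$. Suppose that a cruising solution exists with $n\ge(1-\eta)N_{\rm hex}$.

*Step 1: A motion with fixed offsets.* The positions are uniformly Lipschitz in time. By the Arzelà–Ascoli theorem, their time shifts by some sequence $t_k\to\infty$ converge locally uniformly. By (P2), the limit motion has constant offsets $y_i\in[-a,a]$ and continuous coordinates $x_i(t)\to\infty$. It satisfies $d_{i,j}(t)\ge L$. We work with this motion from now on.

Let $b_i$ be the defect of $p_i(0)/L$ in Lemma 1. The discs of radius $L/\sqrt3$ lie in $\{|y|\le a+L\}$, which has area $2(a+L)\ell$. Since $L=o(\eta)$, Lemma 1 gives $n=O(L^{-2})$ and

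$$L^2\sum_ib_i\le C\eta a\ell. \tag{5.5}$$

*Step 2: A conserved free length.* Extend the vehicles periodically in $x$. Sums and counts below are taken over one period. The *file* at level $y$ is

$$\mathcal F(y)=\{i:\ |y_i-y|<L/2\}.$$

Two members of a file never have the same $x$, since their distance would then be less than $L$. Their order is therefore constant in time. We say that $j$ *leads* $i$ at level $y$ if $j$ is the next member after $i$ in $\mathcal F(y)$. Let $W_{i,j}$ be the measure of the set of such levels.

Suppose that $j$ leads $i$ at level $y$, and let $g=A_y(x_j)-A_y(x_i)$ be their gap. Join them by the path along which $A_y(x)$ and the offset vary at constant rates. Its length is at most $\sqrt{(1+K_0L)^2g^2+(y_j-y_i)^2}$, where $K_0\geq 0$ depends only on the road. Hence

$$g\ \ge\ g_{i,j}:=\frac{\sqrt{L^2-(y_j-y_i)^2}}{1+K_0L}.$$

This also holds, trivially, if $j$ is a periodic copy of $i$. Define the slack $e_{i,j}(y,t)=g-g_{i,j}\ge0$. Summing over the consecutive pairs of the file gives

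$$S(y):=2\pi(R+y)-\sum g_{i,j}=\sum e_{i,j}(y,t), \tag{5.6}$$

which is *independent of $t$*. For an empty file we set $S(y)=2\pi(R+y)$.

Call vehicle $i$ *good* if $b_i\le b_0$, where $b_0$ is a small universal constant, and *bad* otherwise. For a good vehicle $i$, consider at time $0$ the points

$$L^{-1}\big(A_{y_i}(x_j)-A_{y_i}(x_i),\ y_j-y_i\big).$$

By (5.1) and Lemma 1, they satisfy the hypothesis of Lemma 2 with $\rho=Cb_i+O(L)$. Thus

$$\sum_jW_{i,j}\,g_{i,j}\ge L^2\Big(\frac{\sqrt3}2-Cb_i-O(L)\Big).$$

After increasing $C$, this holds for bad vehicles too, since the left-hand side is non-negative. Integrating (5.6) and using (5.5) yields

$$\int_{-a-L/2}^{a+L/2}S(y)\,dy=(2a+L)\ell-\sum_{i,j}W_{i,j}\,g_{i,j}\le C\eta a\ell. \tag{5.7}$$

*Step 3: Connecting two files.* By (5.5), (5.7) and Markov's inequality, we can choose $\underline y\in[0,a/2]$ such that, with $\overline y=\underline y+h$ and $J=[\underline y-L,\overline y+L]$,

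$$S(\underline y)+S(\overline y)\le C\eta\ell,\qquad \int_JS\le C\eta\ell h,\qquad \#\{i\text{ bad}:y_i\in J\}\le \frac{C\eta\ell h}{L^2}. \tag{5.8}$$

We use the longitudinal coordinate $\xi=A_{\underline y}(x)$, whose period is $\ell_0=2\pi(R+\underline y)\ge\ell$. Let $E$ be the periodic set of all $\zeta\in\mathbb R$ such that:

- some member of $\mathcal F(\underline y)$ has $|\xi_i(0)-\zeta|\le L$;
- no bad vehicle with offset in $J$ has $|\xi_i(0)-\zeta|\le2L$.

The first condition fails only inside gaps longer than $2L$, whose total length is at most $2S(\underline y)=o(1)$. By (5.8), the second fails on a set of measure at most $4Cc_1\ell$. We fix $c_1$ so small that $E$ has measure at least $0.9\,\ell_0$ per period.

Call $(i,j)$ a *link* if $W_{i,j}\ge L/40$ and both offsets lie in $(\underline y-L/2,\overline y+L/2)$. For $\zeta\in E$ we build a chain of links, called a *rung*, starting from a member of $\mathcal F(\underline y)$ within $L$ of $\zeta$.

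Suppose that the current vehicle $i$ has $|\xi_i(0)-\zeta|\le2L$ and $y_i\le\overline y-L/2$. Then it is good. Lemma 2(ii) and its mirror image give two vehicles linked to $i$, one ahead and one behind. Each has an offset larger by an amount in $[L/5,L)$, and a value of $\xi(0)$ that differs by at most $2L$. Pass to the one ahead if $\xi_i(0)\le\zeta$, and to the one behind otherwise.

The rung stays within $2L$ of $\zeta$, uses no link twice, and ends at a member of $\mathcal F(\overline y)$. We choose the rungs periodically in $\zeta$.

*Step 4: Most rungs hardly stretch.* Fix $u\in[0,\ell_0]$. Choose a time $t$ at which a given member of $\mathcal F(\underline y)$ has advanced by exactly $u$ in $\xi$, and put $u_i=\xi_i(t)-\xi_i(0)$. The following estimates are uniform in $u$.

If $j$ leads $i$ at a level $y\in J$, then $\xi_j-\xi_i=(1+O(h))(g_{i,j}+e_{i,j})$ at all times. Hence

$$|u_j-u_i|\le2e_{i,j}(y,t)+2e_{i,j}(y,0)+O(hL).$$

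For each link, average this over the levels at which $j$ leads $i$, and then sum over the links. There are $O(h/L^2)$ links, since $O(h/L^2)$ vehicles have offset in $J$ and $\sum_jW_{i,j}=L$. By (5.6) and (5.8),

$$\sum_{\rm links}|u_j-u_i|\le\frac{160}{L}\int_JS+O(h^2/L)=O(1).$$

Let $D(\zeta)$ be the part of this sum with $|\xi_i(0)-\zeta|\le2L$. Then $\int_0^{\ell_0}D=O(L)$. Therefore $E_u:=\{\zeta\in E:D(\zeta)\le L^{3/4}\}$ differs from $E$ by a set of measure $o(1)$ per period. Since $L^{3/4}=o(h)$, the first vehicle $i$ and the last vehicle $j$ of the rung at any $\zeta\in E_u$ satisfy

$$u_j=u_i+o(h). \tag{5.9}$$

*Step 5: Comparison with the curvature.* Let $\vartheta$ be $\theta$ written as a function of $\xi$, so that $A_{\overline y}=\xi+h\vartheta(\xi)$. The advance of vehicle $j$, measured at level $\overline y$, is

$$\overline u_j=u_j+h\big(\vartheta(\xi_j(0)+u_j)-\vartheta(\xi_j(0))\big).$$

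The advances of two consecutive members of a file, measured at the level of that file, differ by the change of their slack. By (5.6), the total variation of $u_i$ along $\mathcal F(\underline y)$ is at most $2S(\underline y)$ per period. Likewise, that of $\overline u_j$ along $\mathcal F(\overline y)$ is at most $2S(\overline y)$. In particular, $u_i=u+o(1)$ on $\mathcal F(\underline y)$. With (5.9), the ends of the rung at $\zeta\in E_u$ satisfy

$$\overline u_j-u_i=h\big(\vartheta(\zeta+u)-\vartheta(\zeta)\big)+o(h). \tag{5.10}$$

For an integer $M$, put $\Delta=\ell_0/M$ and $f(\zeta)=(\vartheta(\zeta+\Delta)-\vartheta(\zeta))/\Delta$. This periodic function has mean $\bar f=1/(R+\underline y)$. It converges uniformly to $\vartheta'$ as $M\to\infty$, uniformly also in $\underline y$. Since

$$\int_0^{\ell_0}|\vartheta'-\bar f|\,d\xi=\int_0^\ell\Big|\kappa-\frac{1+\kappa\underline y}{R+\underline y}\Big|\,dx=\frac{R\,m\ell}{R+\underline y}\ge\frac23m\ell,$$

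we can fix $M$, depending only on the road, such that $\int_0^{\ell_0}|f-\bar f|\ge m\ell/2$.

Consider a grid $\zeta+k\Delta$, $k=0,\dots,M$. For each pair of consecutive grid points that both lie in $E_u$, subtract the two instances of (5.10), and sum the absolute values. The rungs meet both files in the order of the grid, so the left-hand sides contribute at most $2S(\underline y)+2S(\overline y)$. Integrating over $\zeta\in[0,\Delta]$ and using (5.8), we obtain

$$\int_B|f(\zeta+u)-f(\zeta)|\,d\zeta\le\frac{C\eta\ell}{h}+o(1), \tag{5.11}$$

where $B=\{\zeta\in[0,\ell_0]:\zeta,\ \zeta+\Delta\in E\}$. Here we replaced $E_u$ by $E$, at a cost $o(1)$.

The set $B$ does not depend on $u$ and has measure at least $0.8\,\ell_0$. For every constant $\lambda$ we have $\int_0^{\ell_0}|f-\lambda|\ge\frac12\int_0^{\ell_0}|f-\bar f|\ge m\ell/4$. Averaging (5.11) over $u\in[0,\ell_0]$ therefore gives

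$$\frac{m\ell}{5}\le\frac{C\eta\ell}{h}+o(1)=\frac{Cc_0^2}{c_1}\,m\ell+o(1).$$

Choose $c_0$ with $Cc_0^2/c_1\le1/10$. For small $L$ this is a contradiction, which proves the left inequality in (3.5).

*Step 6: The right inequality in (3.5).* Write $r=R+y$. Cut the road at the radii $r_k=(R-a)(1+\gamma)^k$, where $\gamma=(1+o(1))R^{-1}\sqrt{L/m}$ is chosen so that the last radius is $R+a$. For the strip $r_k\le r\le r_{k+1}$, define $\phi_k$ by $\phi_k(0)=0$ and

$$\phi_k'(x)=\min_{r_k\le r\le r_{k+1}}\frac{1+\kappa(x)y}{R+y}=\min_{r_k\le r\le r_{k+1}}\Big(\kappa(x)+\frac{1-R\kappa(x)}{r}\Big)>0 .$$

On this strip, the map $(x,y)\mapsto(r,\phi_k(x))$ does not increase lengths, when the image carries the metric $dr^2+r^2d\phi^2$. Since $1-R\kappa$ has mean zero,

$$\Phi_k:=\phi_k(\ell)=2\pi-\frac{\gamma Rm\ell}{2r_{k+1}} .$$

Consider the planar sectors given in polar coordinates by

$$r_k+L/2<r<r_{k+1}-L/2,\qquad 0<\phi<\Phi_k-L/r_k .$$

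Compare their total area with $2a\ell$, the area of the annulus $R-a<r<R+a$. Replacing $2\pi$ by $\Phi_k$ removes a fraction at most $\gamma Rm/2$. The radial clearances remove a fraction at most $(1+o(1))L/(\gamma R)$, and the angles $L/r_k$ remove a fraction $O(L)$. The total area is thus at least $2a\ell\big(1-(\frac32+o(1))\sqrt{mL}\big)$. By (H) with $d=L+L^2$, applied to each sector, we obtain at least $(1-2\sqrt{mL})N_{\rm hex}$ lattice points.

To a lattice point $(r,\phi)$ in sector $k$, assign the vehicle with $y=r-R$, $s=0$ and $\phi_k(x(t))=\phi+\omega t$. For small $\omega>0$, its speed is Lipschitz in time and stays in a compact subset of $(0,v_{\max})$.

Vehicles in different strips have offsets more than $L$ apart. Suppose that two vehicles of the same strip are at distance at most $L$. The segment between them lies in the strip. Its image, shifted by $-\omega t$, is a path of length at most $L$ from the first lattice point to the second, with the angle of the latter changed by an integer multiple of $\Phi_k$. A zero multiple contradicts the lattice spacing. A non-zero multiple requires an angular change larger than $L/r_k$, and hence a length larger than $L$. The motion is therefore cruising.

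If $m=0$, apply (H) to the road itself with $d>L$, rotate the points rigidly, and let $d\to L$. ◁

**Proof of Theorem 2:** In this proof $h$ is the band width of Section 3.2, and the implied constants do not depend on $K$.

*(a)* The closed-loop vector field is locally Lipschitz on $\Omega$. Consider its maximal solution in $\Omega$. By (3.4),

$$s_i(t)-s_i^*(t)=e^{-\mu t}(s_i(0)-s_i^*(0)), \tag{5.12}$$

and (3.2) gives $s_i^*=O(e^{-\beta t})$. Hence $|y_i(t)-y_i(0)|=O(L)$, so $y_i-z_i=O(\sqrt L)$ and $v_i^*\cos s_i^*=\omega^*(R+y_i)+O(\sqrt L)$. Also $|v_i^*\sin s_i^*|\le\bar v$. By (3.1), $|s_i^*|\le\Theta/2$ and $v_i^*$ stays in a compact subset of $(0,v_{\max})$ that is independent of $L$.

The derivatives $\dot v_i^*$ and $\dot s_i^*$ are $O(1/L)=o(\mu)$. It follows that $|s_i|$ decreases when it is near $\Theta$, that $v_i$ decreases when it is near $v_{\max}$, and that $\dot v_i\ge-k_iv_i$ when $v_i$ is near $0$. In all cases, $\dot v_i\le2\mu v_{\max}-k_iv_i$. Since $|\dot d_{i,j}|\le v_i+v_j$ and $|\dot y_i|\le v_i$, the definition of $k_i$ gives

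$$\frac d{dt}\big(V(d_{i,j})+v_i+v_j\big)\le4\mu v_{\max},\qquad \frac d{dt}\big(U(y_i)+v_i\big)\le2\mu v_{\max}.$$

On a bounded time interval, $d_{i,j}-L$ and $a-|y_i|$ are therefore bounded away from zero. Then $k_i$ is bounded, so $v_i$ is bounded away from zero too. The solution stays in a compact subset of $\Omega$ on every bounded interval, and so it exists for all $t\ge0$.

*(b)* Initially all $k_i$ vanish. As long as they do, $v_i-v_i^*=O(e^{-\mu t})$. Together with (5.12) and (3.2), this gives

$$\dot\varphi_i=\omega^*+O(e^{-\mu t}),\qquad \dot y_i=-\frac{2\bar v}h(y_i(0)-z_i)e^{-\beta t}+O(e^{-\mu t}). \tag{5.13}$$

Thus $p_i(t)$ is within $O(1/\mu)=O(L^{3/2})$ of the nominal position $\hat p_i=X(\hat x_i,\hat y_i)$ defined by

$$\frac{A_{z_i}(\hat x_i)}{R+z_i}=\varphi_i(0)+\omega^*t,\qquad \hat y_i=(1-\gamma(t))y_i(0)+\gamma(t)z_i,\qquad \gamma(t)=\frac{2L}h(1-e^{-\beta t}).$$

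Note that $\gamma=O(\sqrt L)$ and $|\hat y_i|\le a-\varepsilon L$. We claim that

$$|\hat p_i(t)-\hat p_j(t)|\ge\min\big(d_{i,j}(0),3L/2\big)-O(L^{3/2}). \tag{5.14}$$

We may assume that the left-hand side is less than $3L/2$, and choose the periodic copies so that $\hat x_j(t)-\hat x_i(t)=O(L)$.

Suppose that $z_i=z_j=z$. Then $g=A_z(\hat x_j)-A_z(\hat x_i)$ is constant in time and is $O(L)$. Within the band, $(1+\kappa y)/(1+\kappa z)=1+O(\sqrt L)$. By (5.1), the nominal distance at every time equals

$$\sqrt{g^2+(y_j(0)-y_i(0))^2}+O(L^{3/2}),$$

which gives (5.14).

Suppose that $z_i<z_j$. Then

$$\hat y_j-\hat y_i=(1-\gamma)(y_j(0)-y_i(0))+\gamma(z_j-z_i),$$

and both terms are non-negative. The second is at least $2L(1-e^{-\beta t})$, so $t\le\beta^{-1}\ln4=O(L)$. Hence the two nominal positions are within $O(L)$ of a fixed point throughout $[0,t]$, and $z_j-z_i=O(\sqrt L)$. Their rates $d\hat x/dt=\omega^*(R+z)/(1+\kappa(\hat x)z)$ therefore differ by $O(\sqrt L)$. Consequently, $\hat x_j-\hat x_i$ has changed by $O(L^{3/2})$, while $\hat y_j-\hat y_i\ge0$ has decreased by at most $O(L^{3/2})$. Now (5.1) gives (5.14).

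For small $L$ we have $\varepsilon\le1/2$. Hence there is a constant $K'$, independent of $K$, such that

$$d_{i,j}(t)\ge(1+\varepsilon)L-K'L^{3/2},\qquad |y_i(t)|\le a-\varepsilon L+K'L^{3/2}$$

as long as all $k_i$ vanish. Take $K>2K'$. Then $d_{i,j}>(1+\varepsilon/2)L$ and $|y_i|<a-\varepsilon L/2$, so by continuity the $k_i$ vanish for all time. Part (b) follows from (5.12), (5.13) and the positive lower bound on $v_i^*$.

*(c)* Apply (H) with $d=(1+\varepsilon')L$ to the region $|y|\le a-\varepsilon'L$. This gives a state in $\Omega_{\varepsilon'}$ with

$$n\ge\frac{1-\varepsilon'L/a}{(1+\varepsilon')^2}\,N_{\rm hex}>(1-3\varepsilon')N_{\rm hex}\ge N(L),$$

where the last inequality is Theorem 1. ◁

**Proof of Theorem 3:** *(a)* Let $g$ be a constant multiple of $L$ such that vehicles whose $x$-coordinates are at least $g/2$ apart, modulo $\ell$, are at distance greater than $L$. Assume that $ng\le\ell$.

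Since $\Omega$ is open, an arbitrarily short maneuver brings all $s_i$ to zero safely. We then keep $s_i=0$, so the offsets stay fixed. Order the vehicles cyclically by $x$, breaking ties arbitrarily, and let $g_k$ be the gap in $x$ ahead of vehicle $k$. The numbers $g_k-g$ have a non-negative sum. By starting the numbering just after a maximum of their partial sums, we can arrange that

$$g_k+\dots+g_n\ge(n-k+1)g\quad\text{for every }k.$$

For $k=n,n-1,\dots,2$, advance vehicle $k$ alone until its gap equals $g$. The displayed inequality shows that its gap is at least $g$ when its turn comes. The moving vehicle stays at least $g$ behind those ahead of it. By (5.2), its distance from a vehicle at most $g$ behind it does not decrease. At the end, all gaps are at least $g$.

This path is a compact subset of the open set of safe positions. After braking quickly, the vehicles can therefore follow it arbitrarily closely with small positive speeds. Giving all vehicles the same small constant value of $\dot x_i$ then produces a cruising solution.

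*(b)* For a vector $f$, put

$$B(f,x)=f\cdot T(x)+|f\cdot\nu(x)|\tan\Theta,$$

and call $f$ *backward* at $x$ if $B(f,x)<0$. This is an open condition. In $\Omega$, a vector that is backward at $x_i$ satisfies

$$f\cdot\dot p_i\le v_i\cos\Theta\;B(f,x_i). \tag{5.15}$$

We construct a network under compression in which every resultant force is backward. Steps 1 and 2 do not involve $L$.

*Step 1: Straight bars.* Let $Y(x)=\rho\,(\theta(x)-x/R)$, which is $\ell$-periodic. Since $m>0$, for small $\rho>0$ we have

$$I:=\int_0^\ell\frac{\kappa Y'}{1+\kappa Y}\,dx=\rho\int_0^\ell\Big(\kappa-\frac1R\Big)^2dx+O(\rho^2)>0 .$$

Fix such a $\rho$, small enough that $|Y|\le a/2$ and that the curve $X(x,Y(x))$ makes an angle less than $10^\circ$ with $T(x)$. For a large integer $M$, put $\chi_k=k\ell/M$, $T_k=T(\chi_k)$ and $Q_k=X(\chi_k,Y(\chi_k))$. Let $e_k$ be the unit vector from $Q_k$ to $Q_{k+1}$. Up to an error $O(1/M)$, it has the direction of $(1+\kappa Y)T+Y'\nu$. Since $T'=-\kappa\nu$,

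$$\ln\frac{e_k\cdot T_{k+1}}{e_k\cdot T_k}=-\frac\ell M\,\frac{\kappa Y'}{1+\kappa Y}(\chi_k)+O(M^{-2}).$$

The product $\Pi$ of these $M$ ratios tends to $e^{-I}$, so $\Pi<1$ for large $M$. The cyclic equations

$$\tau_{k-1}\,e_{k-1}\cdot T_k=\Pi^{1/M}\,\tau_k\,e_k\cdot T_k$$

are consistent and have a positive solution. Regard $Q_kQ_{k+1}$ as a bar that pushes its ends apart with force $\tau_k$. The resultant $\tau_{k-1}e_{k-1}-\tau_ke_k$ at $Q_k$ then has a negative tangential component.

Add two bars from $Q_k$ to the boundary points $X(\chi_k,\pm a)$. Give them positive compressions whose difference cancels the normal component at $Q_k$. The resultant at $Q_k$ is now backward.

Next, move the boundary nodes slightly in the direction of decreasing $x$. The resultants at the $Q_k$ remain backward. By (5.2), the force of a bar on its boundary node now has a negative tangential component. Cancel its normal component by a positive inward reaction of the boundary.

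All resultants are now backward. For large $M$ and a small displacement, the bars meet only at common nodes, at angles greater than $70^\circ$. They meet the boundary only at the boundary nodes, and do so transversally. Also, $T$ varies so little along each bar that some fixed vector $f$, not parallel to the bar, is backward at all of its points.

*Step 2: Bending the bars.* Consider a bar with direction $e$ and compression $\tau$, and write $f=f_1e+f_2e^\perp$, choosing the unit normal $e^\perp$ so that $f_2>0$. For small $\alpha>0$, replace the bar by the short circular arc with the same ends and curvature $\alpha f_2/\tau$, bulging toward $e^\perp$. Give it the compression $\tau(\zeta)=\tau-\alpha f_1\zeta$, where $\zeta$ is arc length. If $\mathbf t$ is its unit tangent, the force per unit length is

$$-\frac{d}{d\zeta}\big(\tau(\zeta)\mathbf t(\zeta)\big)=\alpha\,(f+O(\alpha)). \tag{5.16}$$

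Fix $\alpha$ so small that this force is backward everywhere, the compressions stay positive, and the properties of Step 1 persist.

*Step 3: Placing the vehicles.* Move each boundary node inward by $L^6$. For each arc, let $j$ be the integer nearest to its length divided by $L$. Among short circular arcs with the given ends, length increases strictly with curvature. When such an arc is divided into $j$ equal parts, its length differs from that of the inscribed polygon by $O(L^2)$. By the intermediate value theorem, a change $o(1)$ of the curvature makes all $j$ chords have length exactly $L+L^6$.

Place vehicles at the nodes and at the division points, and call these positions $p_i^0$. There are $O(1/L)$ of them. Apart from the boundary nodes, they are at least a constant multiple of $L$ away from the boundary. Their mutual distances are at least $L+L^6$. This is clear on a single arc and on disjoint arcs, and near a node it follows because the angles exceed $60^\circ$.

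Define

$$H=\sum_{\text{chords }\{i,j\}}\tau_{i,j}(d_{i,j}-L)+\sum_{\text{boundary nodes } i}r_i\,(a-|y_i|),$$

where $\tau_{i,j}=\tau(kL)$ for the $k$-th chord of an arc, and $r_i>0$ is the reaction of the boundary. Then $H>0$ on $\Omega$.

At $p^0$, the gradient $\nabla_{p_i}H$ for a node equals the resultant there, up to $o(1)$. For any other vehicle it equals $L$ times the force (5.16), up to $o(L)$. Each $\nabla_{p_i}H$ has Lipschitz constant $O(1/L)$ in the maximum norm near $p^0$. Hence, for some $\lambda>0$ independent of $L$,

$$B(\nabla_{p_i}H,x_i)\le-\lambda L\quad\text{for all } i,\quad\text{on }\ \mathcal N=\{\max_i|p_i-p_i^0|\le L^3\}.$$

By (5.15), as long as a solution in $\Omega$ has its positions in $\mathcal N$,

$$\dot H\le-\lambda L\cos\Theta\sum_iv_i . \tag{5.17}$$

Let $G$ be the set of states in $\Omega$ with $\max_i|p_i-p_i^0|<L^6/3$. It is non-empty and open, and $H=O(L^5)$ on it. Since $H$ stays positive, (5.17) bounds the total distance traveled before leaving $\mathcal N$ by $O(L^4)$. For small $L$ this is less than $L^3/2$. The positions therefore never leave $\mathcal N$, and the bound holds for as long as the solution stays in $\Omega$. ◁

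## 6. Conclusions

Among smooth closed roads of constant width, global lane-free cruise control for every Euclidean safety distance is possible only on the circle. On every other such road, the relative loss of capacity and the initial margin needed for cruising both have exact order $\sqrt L$ as $L\to0$. A decentralized controller attains this order and remains safe from every safe state. The sharp constant in (3.5), and extensions to vehicles of different shapes and to prescribed input bounds, remain open.

## References

[1] K. Böröczky, "Über stabile Kreis- und Kugelsysteme", *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 7, 1964, 79–82.

[2] R. Connelly, "Rigidity of Packings", *European Journal of Combinatorics*, 29, 2008, 1862–1871.

[3] P. Diaconis, G. Lebeau and L. Michel, "Geometric Analysis for the Metropolis Algorithm on Lipschitz Domains", *Inventiones Mathematicae*, 185, 2011, 239–281.

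[4] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.

[5] M. Kahle, "Sparse Stable Packings of Hard Discs in a Box", arXiv:0908.1830.

[6] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Two-Dimensional Cruise Control of Autonomous Vehicles on Lane-Free Roads", arXiv:2103.12205.

[7] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Constructing Artificial Traffic Fluids by Designing Cruise Controllers", arXiv:2203.02788.

[8] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Forward Completeness and Applications to Control of Automated Vehicles", arXiv:2307.11515.

[9] I. Karafyllis, D. Theodosis, M. Papageorgiou and M. Krstic, "From Road Congestion to Vehicle-Control Enabled Artificial Traffic Fluids", arXiv:2405.05558.

[10] P. Malcolm and K. Bogenberger, "On the Capacity of Future Lane-Free Urban Infrastructure", arXiv:2603.19952.

[11] B. Maury, A. Roudneff-Chupin, F. Santambrogio and J. Venel, "Handling Congestion in Crowd Motion Modeling", arXiv:1101.4102.

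[12] M. Naderi et al., "Controlling Automated Vehicles on Large Lane-free Roundabouts (Extended Version)", arXiv:2310.17357.

[13] M. Papageorgiou, K.-S. Mountakis, I. Karafyllis, I. Papamichail and Y. Wang, "Lane-Free Artificial-Fluid Concept for Vehicular Traffic", *Proceedings of the IEEE*, 109, 2021, 114–121.

[14] D. Theodosis, I. Karafyllis and M. Papageorgiou, "Cruise Controllers for Lane-Free Ring-Roads based on Control Lyapunov Functions", arXiv:2208.01977.
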